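\documentclass[12pt]{article}
\usepackage{latexsym,amsfonts,amssymb,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\qed}{\hfill$\Box$}

\begin{document}

\title{\bf A Quantitative Opposite Gaussian Product Inequality for Independent Factors in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The opposite Gaussian product inequality of Russell and Sun concerns one negative and one positive power. We extend it to any number of positive powers of independent variables. Let $(X,Y)$ be a centered Gaussian vector in $\R^n\times\R^m$ in which $X_1,\ldots,X_n$ are independent and all other correlations are arbitrary. For all $\alpha_1,\ldots,\alpha_n>0$ and every symmetric convex set $K$ with $\PP(Y\in K)>0$, we prove that
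$$
\E\Big[\prod_{j=1}^n|X_j|^{\alpha_j}\,\Big|\,Y\in K\Big]\le \exp\Big(-c\sum_{j=1}^n\min(\alpha_j,1)\,d_j\Big)\prod_{j=1}^n\E[|X_j|^{\alpha_j}].
$$
Here $c>0$ is an absolute constant and $d_j$ is the total variation distance between the law of $X_j$ and its conditional law. With a product of negative powers in place of $K$ we obtain two-sided, dimension-free estimates. Independence is the exact condition: the product is negatively correlated with all such events, for all exponents, if and only if any two of the $X_j$ are independent or proportional. For an arbitrary non-degenerate $X$, the correlation inequality holds up to a dilation of $K$ that depends only on the condition number of the correlation matrix.
\end{abstract}

\noindent {\it MSC:} Primary 60E15; secondary 52A40, 62H05

\noindent {\it Keywords:} Opposite Gaussian product inequality, Quantitative inequality, Rearrangement, Log-concave function.

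\section{Introduction}

The Gaussian product inequality (GPI) asserts that every centered Gaussian vector $(X_1,\ldots,X_n)$ satisfies
\begin{equation}\label{gpi}
\E\Big[\prod_{j=1}^n|X_j|^{\alpha_j}\Big]\ge\prod_{j=1}^n\E[|X_j|^{\alpha_j}],\qquad \alpha_1,\ldots,\alpha_n>0.
\end{equation}
It was conjectured by Frenkel \cite{F08} for equal even exponents and by Li and Wei \cite{LW12} in general, and was recently proved by Ouimet and Greaves \cite{OG26}. Wei \cite{W14} had proved it for exponents that all lie in $(-1,0)$.

Less is known when both signs occur. For a centered Gaussian pair, Russell and Sun \cite{RS22} found the opposite GPI
\begin{equation}\label{opp2}
\E[|Y|^{-a}|X|^{\alpha}]\le\E[|Y|^{-a}]\,\E[|X|^{\alpha}],\qquad 0<a<1,\ \alpha>0.
\end{equation}
Hu, Zhao and Zhou \cite{HZZ23} estimated the gap in \eqref{opp2} by multiples of the squared correlation. Their motivation was the quantitative form, due to De et al. \cite{DNS20}, of Royen's Gaussian correlation inequality \cite{R14}. In higher dimensions the natural form of \eqref{opp2} is
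\begin{equation}\label{opp}
\E\Big[g(Y)\prod_{j=1}^n|X_j|^{\alpha_j}\Big]\le\E[g(Y)]\,\E\Big[\prod_{j=1}^n|X_j|^{\alpha_j}\Big],
\end{equation}
where $g(y)=\prod_k|y_k|^{-a_k}$. It is stronger to ask for \eqref{opp} whenever $g$ is the indicator of a symmetric convex set.

For $n=1$, the case of negative powers is due to Zhou et al. \cite{ZZHS23}, and the case of convex sets follows from \v Sid\'ak's inequality \cite{S67}. For $n=2$ and one negative power, \cite{ZZHS23} bounds the left side by the product of the three marginal moments times a constant larger than one. Lan et al. \cite{LOS25} treated general $n$, when $\sum_j\alpha_j\ge1$, by replacing the product with a convex majorant. For convex functions the inequality is known for all even log-concave $g$ by Harg\'e \cite{H04}. The product $\prod_j|x_j|^{\alpha_j}$ is never convex for $n\ge2$, and none of these results gives \eqref{opp}, even for two independent factors.

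In this paper we show that \eqref{opp} holds for all $Y$, all exponents and all symmetric convex sets exactly when any two of the $X_j$ are independent or proportional. For independent $X_j$ we also prove a quantitative version whose constant depends on neither the dimensions nor the exponents. For one negative power it reads
$$
\E\Big[|Y|^{-a}\prod_{j=1}^n|X_j|^{\alpha_j}\Big]\le\exp\Big(-c\,a\sum_{j=1}^n\min(\alpha_j,1)\rho_j^2\Big)\,\E[|Y|^{-a}]\prod_{j=1}^n\E[|X_j|^{\alpha_j}],
$$
where $\rho_j$ is the correlation of $X_j$ and $Y$. For correlated $X_j$ we give two substitutes for \eqref{opp} in terms of the extreme eigenvalues of the correlation matrix.

From \cite{OG26} we take the map $x\mapsto x-t/x$, which goes back to Boole, and the representation of $|x|^\alpha$ as a mixture of the functions $e^{-t^2/(2x^2)}$. There they are combined with Jensen's inequality to give a lower bound. We read them instead as saying that the density proportional to $|x|^\alpha e^{-x^2/2}$ is a mixture of \emph{rearrangements} of the Gaussian density. This makes the theorems of Rogers \cite{R57}, Brascamp, Lieb and Luttinger \cite{BLL74} and Kanter \cite{K77} available, in a combination familiar from the work of Paouris and Pivovarov \cite{PP17}. The quantitative part rests on a differential inequality in the spirit of Cordero-Erausquin et al. \cite{CFM04}.

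Section 2 states the theorems and their corollaries, Section 3 contains the proofs, and Section 4 discusses sharpness and what is left open.

\section{Main results}

Throughout, $(X,Y)$ is a centered Gaussian vector in $\R^n\times\R^m$. Its coordinates have positive variances, but its covariance matrix may be singular. The exponents $\alpha_1,\ldots,\alpha_n$ are positive, and
$$
\Pi=\prod_{j=1}^n|X_j|^{\alpha_j},\qquad \beta_j=\min(\alpha_j,1).
$$
Sets and functions are Borel. The letters $c,C$ denote positive absolute constants, which may change from line to line.

\begin{thm}\label{th1}
Suppose that $X_1,\ldots,X_n$ are independent. Let $g:\R^m\to[0,\infty)$ be even and log-concave with $\E[g(Y)]>0$. Put
$$
d_j=\sup_{A\subset\R}\left|\frac{\E[g(Y)1_A(X_j)]}{\E[g(Y)]}-\PP(X_j\in A)\right|.
$$
Then
\begin{equation}\label{main}
\E[g(Y)\Pi]\le\exp\Big(-c\sum_{j=1}^n\beta_jd_j\Big)\,\E[g(Y)]\prod_{j=1}^n\E[|X_j|^{\alpha_j}].
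\end{equation}
\end{thm}

For independent $X_j$, it follows that \eqref{opp} holds for all mixtures of even log-concave functions. These include $\prod_kf_k(|y_k|)$ with $f_k$ nonnegative and nonincreasing. The exponential factor in \eqref{main} does not pass to general mixtures, but it does survive for negative powers.

\begin{thm}\label{th2}
Suppose that $X_1,\ldots,X_n$ are independent. Let $Q=\prod_{k=1}^m|Y_k|^{-a_k}$ with $a_k\in(0,1)$ and $\E[Q]<\infty$. Put
$$
v_j=1-\frac{\E[X_j^2Q]}{\E[X_j^2]\,\E[Q]},\qquad s_j=\frac{\Var(X_j\mid Y)}{\E[X_j^2]}.
$$
Then $0\le v_j\le1$ and
\begin{equation}\label{two}
\exp\Big(-\sum_{j=1}^n\frac{\alpha_jv_j}{2s_j}\Big)\le\frac{\E[Q\Pi]}{\E[Q]\prod_{j}\E[|X_j|^{\alpha_j}]}\le\exp\Big(-c\sum_{j=1}^n\beta_jv_j\Big).
\end{equation}
The lower bound is asserted when all $s_j$ are positive.
\end{thm}

Thus, if the $\alpha_j$ are bounded above and the $s_j$ are bounded away from zero, the logarithm of the ratio in \eqref{two} is of exact order $-\sum_j\alpha_jv_j$, uniformly in $n$ and $m$. The next theorem shows that independence cannot be dropped.

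\begin{thm}\label{th3}
Fix the law of $X$ and a number $a\in(0,1)$. The following are equivalent, where $Y$ ranges over variables that are centered and jointly Gaussian with $X$.

(i) Any two coordinates of $X$ are independent or proportional.

(ii) \eqref{opp} holds for all $\alpha_j>0$, all $Y$ and all even log-concave $g$.

(iii) $\E[|Y|^{-a}\Pi]\le\E[|Y|^{-a}]\,\E[\Pi]$ for all $\alpha_j>0$ and all real-valued $Y$.
\end{thm}

For general correlations we have the following.

\begin{thm}\label{th4}
Let $\lambda$ and $\Lambda$ be the smallest and the largest eigenvalue of the correlation matrix of $X$, and let $g:\R^m\to[0,\infty)$ be even and log-concave.

(i) We have $\displaystyle\E[g(Y)\Pi]\le\Lambda^{\sum_j\alpha_j/2}\,\E[g(Y)]\prod_{j=1}^n\E[|X_j|^{\alpha_j}]$.

(ii) If $\lambda>0$, then $\E[g(Y)\Pi]\le\E[g(Y/\kappa)]\,\E[\Pi]$, where $\kappa=22\sqrt{\Lambda/\lambda}$.
\end{thm}

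We record three special cases.

\begin{cor}\label{c1}
Suppose that $X_1,\ldots,X_n$ are independent, and let $K$ be a symmetric convex set with $\PP(Y\in K)>0$. Put $v_j=1-\E[X_j^2\mid Y\in K]/\E[X_j^2]$. Then $0\le v_j\le1$ and
$$
\E[\Pi\mid Y\in K]\le\exp\Big(-c\sum_{j:\,v_j>0}\frac{\beta_jv_j}{\log(4/v_j)}\Big)\prod_{j=1}^n\E[|X_j|^{\alpha_j}].
$$
\end{cor}

\begin{cor}\label{c2}
Suppose that $X_1,\ldots,X_n$ are independent, $m=1$ and $0<a<1$. Let $\rho_j$ be the correlation of $X_j$ and $Y$. Then
$$
\exp\Big(-\frac a2\sum_{j=1}^n\frac{\alpha_j\rho_j^2}{1-\rho_j^2}\Big)\le\frac{\E[|Y|^{-a}\Pi]}{\E[|Y|^{-a}]\prod_j\E[|X_j|^{\alpha_j}]}\le\exp\Big(-c\,a\sum_{j=1}^n\beta_j\rho_j^2\Big),
$$
the lower bound being asserted when all $|\rho_j|<1$.
\end{cor}

\begin{cor}\label{c3}
Let $X$ be non-degenerate, with arbitrary correlations. With $Q$ as in Theorem \ref{th2} and $\Lambda,\kappa$ as in Theorem \ref{th4},
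$$
\E[Q\Pi]\le\E[Q]\,\min\Big\{\Lambda^{\sum_j\alpha_j/2}\prod_{j=1}^n\E[|X_j|^{\alpha_j}],\ \kappa^{\sum_ka_k}\,\E[\Pi]\Big\}.
$$
\end{cor}

\section{Proofs}

\subsection{Preliminaries}

Let $\varphi$ be the standard normal density, let $|A|$ denote Lebesgue measure, and put
$$
\gamma(r)=\int_{-r}^r\varphi,\qquad w(x)=\frac{x}{1+x^2}.
$$
Inspecting $r\to0$ and $r\to\infty$ shows that
\begin{equation}\label{mills}
c\,w(r)\varphi(r)\le\gamma(r)(1-\gamma(r))\le C\,w(r)\varphi(r),\qquad r>0.
\end{equation}
We use four classical results.

\begin{itemize}
\item \emph{Rogers--Brascamp--Lieb--Luttinger} \cite{R57,BLL74}. For nonnegative integrable functions $f_1,\ldots,f_k$ on $\R$ and nonzero vectors $b_i\in\R^N$,
$$\int_{\R^N}\prod_if_i(\langle b_i,x\rangle)\,dx\le\int_{\R^N}\prod_if_i^*(\langle b_i,x\rangle)\,dx,$$
where $f^*$ is the symmetric decreasing rearrangement of $f$.
\item \emph{Pr\'ekopa} \cite{P73}. Marginals of log-concave functions are log-concave.
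\item \emph{Anderson} \cite{A55}. If $g$ is even and log-concave and $Y,Y'$ are centered Gaussian vectors with $\Cov(Y)\preceq\Cov(Y')$, then $\E[g(Y')]\le\E[g(Y)]$.
\item \emph{Brascamp--Lieb} \cite{BL76}. If the probability measure $\nu$ has density $e^{-W}$ with $\nabla^2W\succeq\frac12I$, then for smooth $f\in L^2(\nu)$,
\begin{equation}\label{poin}
\Var_\nu(f)\le2\,\E_\nu[|\nabla f|^2].
\end{equation}
\end{itemize}

The following comparison is known (see \cite{K77,PP17}). We include its short proof. Note that an even log-concave function is bounded by its value at the origin.

\begin{lem}\label{comp}
For $j\le N$, let $p_j,q_j$ be probability densities on $\R$, with $q_j$ even and nonincreasing on $[0,\infty)$. Suppose that $\int_Ap_j\le\int_{-r}^rq_j$ whenever $|A|=2r$. Then every even log-concave $g$ on $\R^N$ satisfies
$$
\int g(x)\prod_jp_j(x_j)\,dx\le\int g(x)\prod_jq_j(x_j)\,dx.
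$$
\end{lem}

\noindent{\bf Proof.} By the layer-cake formula we may take $g=1_K$ with $K$ symmetric and convex. We may take $K$ closed, since its boundary is a null set. Then $K$ is a countable intersection of symmetric slabs. The rearrangement inequality, applied to finite intersections, shows that the left side does not decrease when every $p_j$ is replaced by $p_j^*$. By hypothesis, $\int_{-r}^rp_j^*\le\int_{-r}^rq_j$.

Now replace $p_j^*$ by $q_j$ for one index at a time. The other $N-1$ densities are mixtures of uniform densities on symmetric intervals. By Pr\'ekopa's theorem, integrating them out leaves a mixture of even log-concave functions of $x_j$. Almost everywhere, this is a mixture of indicators $1_{[-r,r]}$ with $r\le\infty$. Hence the replacement does not decrease the integral.\qed

\subsection{Proof of Theorem \ref{th1}}

Let $p_\alpha$ be the probability density proportional to $|x|^\alpha\varphi(x)$. We first show that it is less concentrated than $\varphi$, with a margin.

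\begin{lem}\label{one}
There is an absolute constant $c_1>0$ such that, for all $\alpha,r>0$ and all $A\subset\R$ with $|A|=2r$,
$$
\int_Ap_\alpha\le\gamma(r)-c_1\min(\alpha,1)\,\gamma(r)(1-\gamma(r)).
$$
\end{lem}

\noindent{\bf Proof.} For $t>0$ put $S_t(x)=x-t/x$. The equation $S_t(x)=y$ has the two solutions
\begin{equation}\label{roots}
x_\pm(y)=\tfrac12\big(y\pm\sqrt{y^2+4t}\big).
\end{equation}
Both increase with $y$ and their sum is $y$, so $S_t$ preserves Lebesgue measure. Let $T$ have the gamma density $t^{\alpha-1}e^{-t}/\Gamma(\alpha)$. Since $\varphi(S_t(x))=\varphi(x)e^{t-t^2/(2x^2)}$, the substitution $t=|x|s$ shows that $\E[\varphi(S_T(x))]$ is proportional to $|x|^\alpha\varphi(x)$. It is a probability density, and so
$$
p_\alpha(x)=\E[\varphi(S_T(x))].
$$
The set $A_t=\{|S_t|\le r\}$ has measure $2r$, and $\int_{A_t}\varphi\circ S_t=\gamma(r)$. Therefore
\begin{equation}\label{Dt}
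D_t:=\gamma(r)-\int_A\varphi\circ S_t=\int_{A\triangle A_t}|\varphi(S_t(x))-\varphi(r)|\,dx\ge0.
\end{equation}
We claim that
\begin{equation}\label{pair}
D_s+D_t\ge c\,\gamma(r)(1-\gamma(r))\qquad\mbox{if }\sqrt t\ge\sqrt s+2.
\end{equation}

\textbf{Case I}: $r\le1/2$. We have $|S_t(x)|\ge\big||x|-\sqrt t\big|$, and likewise for $s$. So for every $x\ne0$, one of $|S_s(x)|$ and $|S_t(x)|$ is at least $1$. Integrating over $A$ in \eqref{Dt} gives $D_s+D_t\ge2r(\varphi(1/2)-\varphi(1))\ge c\gamma(r)$.

\textbf{Case II}: $r>1/2$. Put $\delta=1/(2r+2)$, so that $\delta\le1/3$ and $r\delta\ge1/6$. Let
$$
J=\{x>0:\ r-\delta\le S_t(x)\le r-\delta/2\}.
$$
On $J$ we have $\sqrt t<x\le r+\sqrt t$. Thus $S_t'\le2$ there, and $|J|\ge\delta/4$. Also $t-s\ge2\sqrt t$ and $\sqrt t\ge1$, so for $x\in J$,
$$
S_s(x)=S_t(x)+\frac{t-s}{x}\ge r-\delta+\frac{2}{r+1}\ge r+\delta.
$$
On $J\cap A$ the integrand of $D_s$ is therefore at least $\varphi(r)-\varphi(r+\delta)\ge(1-e^{-1/6})\varphi(r)$. On $J\setminus A$ the integrand of $D_t$ is at least $\varphi(r-\delta/2)-\varphi(r)\ge(e^{5/72}-1)\varphi(r)$. Hence $D_s+D_t\ge c\delta\varphi(r)$, and \eqref{pair} follows from \eqref{mills}.

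Let $T'$ be an independent copy of $T$. By \eqref{Dt} and \eqref{pair},
$$
\gamma(r)-\int_Ap_\alpha=\tfrac12\E[D_T+D_{T'}]\ge c\,\PP\big(|\sqrt T-\sqrt{T'}|\ge2\big)\,\gamma(r)(1-\gamma(r)).
$$
The probability on the right is positive and continuous in $\alpha$. It has a positive limit as $\alpha\to\infty$, because $\sqrt T-\sqrt{T'}$ converges in law to $N(0,1/2)$. For $\alpha\le1$ it is at least
$$
\PP(T\le1)\,\PP(T'\ge9)\ge(1-e^{-1})\,\alpha\int_9^\infty t^{-1}e^{-t}\,dt.
$$
So it is always at least $c\min(\alpha,1)$.\qed

\medskip
Lemmas \ref{comp} and \ref{one}, with $q_j=\varphi$, already give \eqref{main} without the exponential factor. To gain that factor we must show that the margins from the different coordinates add up. We do this along a smooth family of densities.

Put $\psi(x)=-e^{-x^2/2}$. For $0\le\varepsilon\le1/2$ let $q_\varepsilon$ be the probability density proportional to $e^{\varepsilon\psi}\varphi$, and write $q_\varepsilon=e^{-V_\varepsilon}$. Then
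\begin{equation}\label{V}
e^{-\varepsilon}\le q_\varepsilon/\varphi\le e^{\varepsilon},\qquad x^2/2\le xV_\varepsilon'(x)\le x^2,\qquad 1/2\le V_\varepsilon''\le3/2.
\end{equation}
In the next lemma we write $q=q_\varepsilon$ and $V=V_\varepsilon$. All constants are uniform in $\varepsilon$.

\begin{lem}\label{stein}
For a bounded, continuous, even function $f$, put
$$
u_f(x)=\frac1{q(x)}\int_x^\infty(f-\E_q[f])\,q .
$$

(i) The function $u_f$ is odd, $V'u_f-u_f'=f-\E_q[f]$, and $|u_f|\le C\|f\|_\infty|w|$.

(ii) If $f$ is strictly increasing on $[0,\infty)$, there is $c_f>0$ such that
\begin{equation}\label{cov}
\Cov_q(f,1_{\{|x|>r\}})\ge c_f\,\gamma(r)(1-\gamma(r)),\qquad r>0.
\end{equation}

(iii) For $x\ge0$, we have $u_\psi(x)\ge c\,w(x)$ and $u_\psi'(x)^2\le C/(1+x^2)$.
\end{lem}

\noindent{\bf Proof.} Oddness and the differential equation are immediate. Let $\xi$ have density $q$. For $r>0$,
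\begin{equation}\label{cond}
2q(r)u_f(r)=\Cov(f(\xi),1_{\{|\xi|>r\}})=\PP(|\xi|>r)\,\PP(|\xi|\le r)\,e_f(r),
\end{equation}
where $e_f(r)=\E[f(\xi)\mid|\xi|>r]-\E[f(\xi)\mid|\xi|\le r]$. As $|e_f|\le2\|f\|_\infty$, the bound in (i) follows from \eqref{mills} and \eqref{V}.

If $f$ increases on $[0,\infty)$, then $f(r)$ lies between the two conditional means. Hence
$$
e_f(r)\ge\left\{\begin{array}{ll}\PP(|\xi|>2)\,(f(2)-f(1)),&r\le1,\\ \PP(|\xi|\le\frac12)\,(f(1)-f(\frac12)),&r\ge1.\end{array}\right.
$$
With \eqref{cond}, this gives (ii) and the first bound in (iii).

Let $u=u_\psi$. By (i) and \eqref{V}, both $u$ and $u'$ are bounded. Differentiating the equation in (i) gives $(u'q)'=-(\psi'-V''u)q$. Thus for $x\ge0$,
$$
|u'(x)|\le\frac C{q(x)}\int_x^\infty q\le\frac C{1+x}.
$$
This proves the second bound in (iii).\qed

\begin{lem}\label{ode}
Let $G$ be a smooth even function on $\R^N$ with $0\preceq\nabla^2G\preceq\frac14I$, and let $\beta_1,\ldots,\beta_N\in[0,1]$. Put
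$$
L(s)=\log\int e^{-G(x)}\prod_{j=1}^Nq_{s\beta_j}(x_j)\,dx,\qquad0\le s\le1/2.
$$
Then $L'\le0$ and $L''\le-CL'$. Consequently $L(s)-L(0)\le c\,s\,L'(0)$.
\end{lem}

\noindent{\bf Proof.} Fix $s$. In this proof $\E$, $\Var$ and $\Cov$ without a subscript refer to the probability measure with density proportional to the integrand. This measure satisfies \eqref{poin}, and so do its conditional laws given one coordinate. It has Gaussian tails and all functions below have polynomial growth, which justifies the integrations by parts.

Write $q_j$, $V_j$ and $u_j$ for $q_\varepsilon$, $V_\varepsilon$ and $u_\psi$ at $\varepsilon=s\beta_j$, regarded as functions of $x_j$. Write $G_j=\partial_jG$ and $G_{jj}=\partial_j^2G$. Define
$$
\mathbf u=(\beta_ju_j)_{j\le N},\qquad\Psi=\sum_j\beta_j\big(\psi(x_j)-\E_{q_j}[\psi]\big),\qquad\Theta=\langle\mathbf u,\nabla G\rangle.
$$

\emph{Step 1: reduction to single coordinates.} By Lemma \ref{stein}(i),
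$$\Psi+\Theta=\sum_j\beta_j\big((V_j'+G_j)u_j-u_j'\big).$$
Integration by parts therefore gives
\begin{equation}\label{ibp}
\E[(\Psi+\Theta)f]=\E[\langle\mathbf u,\nabla f\rangle].
\end{equation}
Taking $f=1$, and then $f=\Psi-\Theta$, we obtain
$$
L'=\E[\Psi]=-\E[\Theta],\qquad\Var(\Psi)=\E[\langle\mathbf u,\nabla\Psi\rangle]-\E[\langle\mathbf u,\nabla\Theta\rangle]+\Var(\Theta).
$$
Now $\nabla\Theta=(\nabla^2G)\mathbf u+(\beta_ju_j'G_j)_j$ and $(\nabla^2G)^2\preceq\frac14\nabla^2G$. So
$$
\E[\langle\mathbf u,\nabla\Theta\rangle]=\E[\langle\mathbf u,(\nabla^2G)\mathbf u\rangle]+\sum_j\beta_j^2\,\E[u_ju_j'G_j],
$$
while \eqref{poin} yields
$$
\Var(\Theta)\le\E[\langle\mathbf u,(\nabla^2G)\mathbf u\rangle]+4\sum_j\beta_j^2\,\E[(u_j'G_j)^2].
$$
The terms containing $\nabla^2G$ cancel. We also have $L''=\Var(\Psi)-\sum_j\beta_j^2\Var_{q_j}(\psi)$ and $\Var_{q_j}(\psi)=\E_{q_j}[u_j\psi']$. Hence
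\begin{equation}\label{L2}
L''\le\sum_j\beta_j^2\Big\{\E[u_j\psi'(x_j)]-\E_{q_j}[u_j\psi']-\E[u_ju_j'G_j]+4\,\E[(u_j'G_j)^2]\Big\}.
\end{equation}

\emph{Step 2: one coordinate.} Fix $j$. The marginal density of $x_j$ is $e^{-V_j-U}$ for a smooth even function $U$, and
$$
U'=\E[G_j\mid x_j],\qquad U''=\E[G_{jj}\mid x_j]-\Var(G_j\mid x_j).
$$
Since $|\nabla G_j|^2\le G_{jj}/4$, the conditional form of \eqref{poin} gives $\Var(G_j\mid x_j)\le\frac12\E[G_{jj}\mid x_j]$. Therefore
\begin{equation}\label{U}
0\le\Var(G_j\mid x_j)\le U''\le\tfrac14,\qquad 0\le xU'(x)\le\tfrac14x^2.
\end{equation}
Put $\Delta_j=\E[w(x_j)U'(x_j)]$, whose integrand is nonnegative. By Lemma \ref{stein}(iii), $\E[u_jG_j]=\E[u_jU']\ge c\Delta_j$. Summing over $j$,
\begin{equation}\label{L1}
-L'\ge c\sum_j\beta_j\Delta_j\ge0.
\end{equation}

We now bound the $j$th brace in \eqref{L2} by $C\Delta_j$. The function $f=u_j\psi'$ is even and bounded by $C$. Lemma \ref{stein}(i) and an integration by parts give
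$$
\E[f]-\E_{q_j}[f]=\E[V_j'u_f-u_f']=-\E[u_fU']\le C\Delta_j.
$$
Since $|u_ju_j'|\le C|w|$, we also have $|\E[u_ju_j'G_j]|=|\E[u_ju_j'U']|\le C\Delta_j$. Finally, Lemma \ref{stein}(iii), \eqref{U}, \eqref{V} and one more integration by parts give
$$
\E[(u_j'G_j)^2]\le C\,\E\Big[\frac{(U')^2+U''}{1+x_j^2}\Big]
=C\,\E\Big[U'\Big(\frac{V_j'+2U'}{1+x_j^2}+\frac{2x_j}{(1+x_j^2)^2}\Big)\Big]\le C\Delta_j.
$$

As $\beta_j^2\le\beta_j$, \eqref{L2} and \eqref{L1} show that $L''\le-CL'$. So $e^{Cs}L'(s)$ is nonincreasing, and $L'(s)\le e^{-C/2}L'(0)$ on $[0,1/2]$. Integrating gives the last assertion.\qed

\medskip
\noindent{\bf Completion of the proof.} We may assume that $\E[X_j^2]=1$. Then there are a standard Gaussian vector $Z\in\R^N$ and a matrix $M$ with
\begin{equation}\label{repr}
X_j=Z_j\quad(j\le n),\qquad Y=MZ.
\end{equation}
Write $g$ again for the even log-concave function $g\circ M$. For $j>n$ set $\alpha_j=\beta_j=0$, and let $p_0=\varphi$. We have to bound
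$$
\mathcal R=\frac1{\E[g(Z)]}\int g(x)\prod_{j=1}^Np_{\alpha_j}(x_j)\,dx.
$$

Write $Z=(\xi+2\zeta)/\sqrt5$ with independent standard Gaussian vectors $\xi,\zeta$, and define
$$
e^{-G(x)}=\E\big[g\big((x+2\zeta)/\sqrt5\big)\big].
$$
The function $G$ is smooth and even, and it is convex by Pr\'ekopa's theorem. Moreover $e^{|x|^2/8-G(x)}$ is the Laplace transform of a positive measure, so it is log-convex. Thus $0\preceq\nabla^2G\preceq\frac14I$, and Lemma \ref{ode} applies.

Let $\tilde q_\varepsilon$ be the density of $(\eta+2\zeta_1)/\sqrt5$, where $\eta$ has density $q_\varepsilon$ and is independent of $\zeta_1$. It is even and log-concave, and $e^{-\varepsilon}\le\tilde q_\varepsilon/\varphi\le e^\varepsilon$. Applying these bounds on $[-r,r]$ and on its complement, we get
$$
\gamma(r)-\int_{-r}^r\tilde q_\varepsilon\le(e^\varepsilon-1)\min\{\gamma(r),1-\gamma(r)\}\le4\varepsilon\,\gamma(r)(1-\gamma(r)).
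$$
Take $s=\min(c_1/4,1/2)$. By Lemma \ref{one}, the pairs $(p_{\alpha_j},\tilde q_{s\beta_j})$ satisfy the hypothesis of Lemma \ref{comp}. With Lemma \ref{ode}, this gives
\begin{equation}\label{R}
\log\mathcal R\le L(s)-L(0)\le c\,L'(0).
\end{equation}

It remains to estimate $L'(0)$. Let $\E_g$ denote expectation with weight $g(Z)/\E[g(Z)]$, and put
$$
f(z)=\E[\psi(\xi_1)\mid Z_1=z]=-\tfrac{\sqrt5}3\,e^{-z^2/18}.
$$
Then $-L'(0)=\sum_j\beta_j\big(\E[f(Z_j)]-\E_g[f(Z_j)]\big)$. By Pr\'ekopa's theorem, $z\mapsto\E[g(Z)\mid Z_j=z]$ is even and log-concave. So the weighted law of $Z_j$ is a mixture of the laws of $Z_j$ given $|Z_j|\le r$, with some mixing probability $\mu_j$ on $(0,\infty]$. The component with parameter $r$ is at total variation distance $1-\gamma(r)$ from $N(0,1)$. By \eqref{cov} with $\varepsilon=0$,
$$
\E[f(Z_j)]-\E_g[f(Z_j)]=\int\frac{\Cov_\varphi(f,1_{\{|x|>r\}})}{\gamma(r)}\,\mu_j(dr)\ge c\int(1-\gamma(r))\,\mu_j(dr)\ge c\,d_j.
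$$
Together with \eqref{R}, this proves \eqref{main}.\qed

\subsection{Proof of Theorem \ref{th2}}

We keep the representation \eqref{repr} and the convention $\beta_j=0$ for $j>n$. Put $m_\alpha=\prod_j\E[|X_j|^{\alpha_j}]$, and regard $Q$ as a function of $Z$. For $\theta\in\R^m$ let
$$
H_\theta=M^{\top}\diag(e^{\theta_k})M,\qquad g_\theta(z)=e^{-\langle z,H_\theta z\rangle/2},\qquad\Sigma^\theta=(I+H_\theta)^{-1}.
$$
As in \cite{W14,ZZHS23,LOS25}, we use the gamma integral
\begin{equation}\label{mix}
Q(z)=k_a\int_{\R^m}e^{\langle a,\theta\rangle/2}g_\theta(z)\,d\theta,
\end{equation}
where $k_a>0$ depends only on $a=(a_1,\ldots,a_m)$. Let $\pi$ be the probability measure on $\R^m$ with density proportional to $e^{\langle a,\theta\rangle/2}\E[g_\theta(Z)]$. Under the weight $g_\theta$, the law of $Z$ is $N(0,\Sigma^\theta)$. Hence
$$
v_j=\int(1-\Sigma^\theta_{jj})\,\pi(d\theta)\in[0,1].
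$$

\emph{The upper bound.} For $0<\sigma\le1$, the total variation distance between $N(0,\sigma^2)$ and $N(0,1)$ is at least $\gamma(1/\sigma)-\gamma(1)\ge c(1-\sigma^2)$. Let $B=\diag(\beta_j)$. Theorem \ref{th1} gives an absolute constant $c_2>0$ with
\begin{align*}
\E[g_\theta(Z)\Pi]&\le m_\alpha\det(I+H_\theta)^{-1/2}\exp\big(-\tfrac{c_2}2\,\mathrm{tr}((I-\Sigma^\theta)B)\big)\\
&\le m_\alpha\det(I+H_\theta)^{-1/2}\det\big(I+c_2(I-\Sigma^\theta)B\big)^{-1/2}\\
&=m_\alpha\det\big(I+H_\theta(I+c_2B)\big)^{-1/2}.
\end{align*}
The second step holds because $(I-\Sigma^\theta)B$ has nonnegative eigenvalues. By \eqref{mix}, $\E[Q\Pi]\le m_\alpha\Phi(\tau^*)$, where $\tau_j^*=\log(1+c_2\beta_j)$ and
$$
\Phi(\tau)=k_a\int_{\R^m}e^{\langle a,\theta\rangle/2}\det\big(I+H_\theta\,\diag(e^{\tau_j})\big)^{-1/2}\,d\theta.
$$
By the Cauchy--Binet formula, the last determinant equals
$$
\sum_{|S|=|J|}\det(M_{S,J})^2\exp\Big(\sum_{k\in S}\theta_k+\sum_{j\in J}\tau_j\Big).
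$$
So its logarithm is convex in $(\theta,\tau)$. The derivative of that logarithm in $\tau_j$ lies in $[0,1]$, and equals $1-\Sigma^\theta_{jj}$ at $\tau=0$. Since $\Phi(0)=\E[Q]<\infty$, it follows that $\Phi$ is finite and differentiable, with $\partial_j\log\Phi(0)=-v_j/2$. By Pr\'ekopa's theorem $\Phi$ is log-concave, and hence
$$
\Phi(\tau^*)\le\E[Q]\exp\Big(-\frac12\sum_jv_j\tau_j^*\Big).
$$
As $\tau_j^*\ge\beta_j\log(1+c_2)$, the upper bound follows.

\emph{The lower bound.} This is the argument of \cite{LOS25}, followed by Jensen's inequality. The weight $g_\theta(Z)$ is a function of $Y$, so it does not change the law of $Z_j$ given $Y$. Thus $\Sigma_{jj}^\theta\ge s_j$, and $\log\Sigma^\theta_{jj}\ge-(1-\Sigma^\theta_{jj})/s_j$. Applying \eqref{gpi} to $N(0,\Sigma^\theta)$, we get
$$
\frac{\E[Q\Pi]}{\E[Q]\,m_\alpha}\ge\int\prod_{j=1}^n(\Sigma_{jj}^\theta)^{\alpha_j/2}\,\pi(d\theta)\ge\exp\Big(-\sum_{j=1}^n\frac{\alpha_jv_j}{2s_j}\Big).
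$$
This proves \eqref{two}.\qed

\subsection{Proof of Theorem \ref{th3}}

Under (i), proportional coordinates can be merged by adding their exponents, so Theorem \ref{th1} gives (ii). By \eqref{mix}, (ii) implies (iii).

Assume (iii), and normalize $\E[X_j^2]=1$. Let $W$ be a linear combination of the $X_j$ with variance one, let $\zeta$ be a standard Gaussian variable independent of $X$, and put $Y=\varepsilon W+\sqrt{1-\varepsilon^2}\,\zeta$. The function $k(x)=\E[|x+\zeta|^{-a}]$ is even and has bounded derivatives of all orders. Also $k''(0)=\E[(\zeta^2-1)|\zeta|^{-a}]=-ak(0)$. Hence, as $\varepsilon\to0$,
\begin{align*}
\E[|Y|^{-a}\mid X]&=(1-\varepsilon^2)^{-a/2}\,k\Big(\frac{\varepsilon W}{\sqrt{1-\varepsilon^2}}\Big)\\
&=k(0)\Big(1+\frac{a\varepsilon^2}2(1-W^2)\Big)+O\big(\varepsilon^4(1+W^4)\big).
\end{align*}
Since $\E[|Y|^{-a}]=k(0)$, (iii) forces
\begin{equation}\label{nec}
\E[W^2\Pi]\ge\E[\Pi].
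\end{equation}
By dominated convergence, \eqref{nec} also holds when some exponents are zero.

Suppose that (i) fails. After relabeling and a change of sign, $X_1$ and $X_2$ have correlation $\rho\in(0,1)$. The variables
$$
S=\frac{X_1+X_2}{\sqrt{2+2\rho}},\qquad W=\frac{X_1-X_2}{\sqrt{2-2\rho}}
$$
are independent and standard. The product $X_1X_2$ is a constant multiple of $S^2+W^2-bW^2$, where $b=2/(1+\rho)\in(1,2)$. For $\Pi=|X_1X_2|^\alpha$, polar coordinates give
$$
\frac{\E[W^2\Pi]}{\E[\Pi]}=(2\alpha+2)\,\frac{\int_{-\pi/2}^{\pi/2}\sin^2\omega\,|1-b\sin^2\omega|^\alpha\,d\omega}{\int_{-\pi/2}^{\pi/2}|1-b\sin^2\omega|^\alpha\,d\omega}.
$$
Because $b<2$, the function $|1-b\sin^2\omega|$ attains its maximum only at $\omega=0$. By Laplace's method, the quotient of the integrals is asymptotic to $1/(2\alpha b)$ as $\alpha\to\infty$. So the left side tends to $1/b<1$, which contradicts \eqref{nec}.\qed

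\subsection{Proof of Theorem \ref{th4}}

Normalize $\E[X_j^2]=1$, and let $R$ be the covariance matrix of $X$. Write $Y=MX+Y'$ with $Y'$ independent of $X$. The function $g_1(x)=\E[g(Mx+Y')]$ is even and log-concave, and $\E[g(Y)\mid X]=g_1(X)$. Let $Z$ be a standard Gaussian vector in $\R^n$, independent of $Y'$.

(i) Suppose that $R$ is invertible. The density of $X$ with respect to the law of $\sqrt\Lambda Z$ is proportional to $g_2(x)=\exp(-\langle x,(R^{-1}-\Lambda^{-1}I)x\rangle/2)$, which is even and log-concave. The claim is Theorem \ref{th1} for the vector $\sqrt\Lambda Z$ and the function $g_1g_2$. If $R$ is singular, add a small independent multiple of $Z$ to $X$ and pass to the limit.

(ii) Let $p=p_{\alpha,h}$ be the probability density proportional to $|x|^\alpha\varphi(x-h)$. We claim that
\begin{equation}\label{shift}
\int_Ap\le\gamma(22r)\qquad\mbox{whenever }|A|=2r.
\end{equation}
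By symmetry assume $h\ge0$. With $S_t$ and $T$ as in Lemma \ref{one}, put $\ell(x)=\E[\varphi(S_T(x)-h)]$. This is a probability density, and $\int_A\ell\le\gamma(r)$ since $S_t$ preserves Lebesgue measure. The substitution $t=|x|s$ gives
$$
\ell(x)=\frac{|x|^\alpha\varphi(x-h)}{\Gamma(\alpha)}\int_0^\infty s^{\alpha-1}e^{\mp hs-s^2/2}\,ds\qquad\mbox{for }\pm x>0.
$$
So $\ell=k_\pm p$ on the two half-lines, with constants $k_+\le k_-$.

By \eqref{roots}, the interval $\{x>0:|S_t(x)-h|\le y\}$ has length $x_+(h+y)-x_+(h-y)\ge y$. Since $\varphi(z)=\int_{|z|}^\infty y\varphi(y)\,dy$, we obtain
\begin{equation}\label{tail}
\int_{(0,\infty)\setminus A}\ell\ge\int_{2r}^\infty(y-2r)\,y\varphi(y)\,dy=\frac{1-\gamma(2r)}2.
\end{equation}
Taking $A=\emptyset$ gives $\int_0^\infty\ell\ge1/2$. Also $\int_0^\infty p\ge1/2$, because $h\ge0$. Hence $1/2\le k_+\le2$. It follows that $p\le2\ell$ on both half-lines and $p\ge\ell/2$ on $(0,\infty)$. With \eqref{tail},
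$$
\int_Ap\le\min\Big\{2\gamma(r),\ 1-\frac{1-\gamma(2r)}4\Big\}.
$$
For $r\le1/10$, concavity of $\gamma$ gives $\gamma(22r)\ge10r\gamma(1)\ge2\gamma(r)$. For $r\ge1/10$,
$$1-\gamma(22r)\le1-\gamma(2r+2)\le e^{-2}(1-\gamma(2r)).$$
As $e^{-2}<1/4$, this proves \eqref{shift}.

Since $R\succeq\lambda I$, we can write $X=\sqrt\lambda(Z+H)$ with a Gaussian vector $H$ independent of $Z$. By Lemma \ref{comp} and \eqref{shift},
$$
\E[g_1(X)\Pi\mid H]=\E[\Pi\mid H]\int g_1(\sqrt\lambda\,x)\prod_jp_{\alpha_j,H_j}(x_j)\,dx\le\E[\Pi\mid H]\,\E\big[g_1(\sqrt\lambda Z/22)\big].
$$
The last factor is $\E[g(\sqrt\lambda MZ/22+Y')]$. The Gaussian vector inside it has covariance
$$
\frac{\lambda}{22^2}MM^\top+\Cov(Y')\succeq\kappa^{-2}\big(MRM^\top+\Cov(Y')\big)=\Cov(Y/\kappa).
$$
Anderson's inequality finishes the proof.\qed

\subsection{Proofs of the corollaries}

For Corollary \ref{c1}, take $g=1_K$ and $\E[X_j^2]=1$. We saw in the proof of Theorem \ref{th1} that the conditional law of $X_j$ is a mixture of symmetric truncations of $N(0,1)$, so $0\le v_j\le1$. Since $\PP(X_j^2>s)\le e^{-s/2}$, truncating $X_j^2$ at a level $s>0$ gives
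$$
v_j\le s\,d_j+\E[(X_j^2-s)_+]\le s\,d_j+2e^{-s/2}.
$$
The choice $s=2\log(4/v_j)$ yields $d_j\ge v_j/(4\log(4/v_j))$, and Theorem \ref{th1} applies.

Corollary \ref{c2} is Theorem \ref{th2} with $m=1$, where $v_j=a\rho_j^2$ and $s_j=1-\rho_j^2$. Corollary \ref{c3} follows by integrating Theorem \ref{th4} in \eqref{mix}, as $Q$ is homogeneous of degree $-\sum_ka_k$ in $Y$.\qed

\section{Remarks}

\begin{rem}\rm
The form of the exponent in \eqref{main} is sharp in two respects. First, take $X$ standard, $Y=X$ and $g(x)=\exp(-\sum_j\varepsilon_jx_j^2/2)$ with $0\le\varepsilon_j\le1$. Then $d_j$ is of order $\varepsilon_j$, and the ratio of the two sides of \eqref{opp} is $\prod_j(1+\varepsilon_j)^{-\alpha_j/2}$. So for $\alpha_j\le1$, \eqref{main} is attained up to the value of $c$.

Second, $\min(\alpha_j,1)$ cannot be replaced by a function that tends to infinity with $\alpha_j$. Take $n=2$, $\alpha_1=\alpha_2=\alpha$ and $K=\{|x_1-x_2|\le\delta\}$. As $\delta\to0$, the $d_j$ tend to a positive constant, while the ratio tends to
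$$
\frac{\E[|X_1/\sqrt2|^{2\alpha}]}{\E[|X_1|^\alpha]^2}=\frac1{\sqrt2}\cdot\frac{\Gamma(\frac\alpha2+\frac14)\,\Gamma(\frac\alpha2+\frac34)}{\Gamma(\frac\alpha2+\frac12)^2}\ge\frac1{\sqrt2}.
$$
\end{rem}

\begin{rem}\rm
The numbers $v_j$ in Corollary \ref{c1} are, up to sign and normalization, Hermite coefficients of degree two of the event $\{Y\in K\}$. Such coefficients also measure the gap in \cite{DNS20}. For $n=1$ and the event $\{|X_1|\le r\}$ with $r\to\infty$, the relative gap in \eqref{opp} is of order $v_1(\log(1/v_1))^{\alpha_1/2-1}$. So some logarithmic loss is necessary for every exponent below $2$, and no power of the logarithm smaller than one works for all exponents. We do not know whether the logarithm can be removed when all $\alpha_j\ge2$.
\end{rem}

\begin{rem}\rm
Theorem \ref{th3} concerns all exponents at once. For fixed exponents we have not determined the correlation matrices for which \eqref{opp} holds, and we do not claim that the constants in Theorem \ref{th4} are optimal. Failure occurs already for squares. If $X_1,X_2$ are standard with correlation $\rho\in(1/5,1)$, then
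$$
\E[X_1^2X_2^2\mid X_1=X_2]=\tfrac34(1+\rho)^2>1+2\rho^2=\E[X_1^2X_2^2].
$$
\end{rem}

\end{document}
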